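# A short proof of stability and convergence for the ultraspherical spectral method

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the stability and convergence theorem of Olver and Townsend for the ultraspherical spectral method. The setting is theirs: a linear differential equation of order $N$ with leading coefficient one, sufficiently smooth data and $N$ bounded boundary conditions, whose operator is invertible between weighted $\ell^2$ spaces. Moving the derivatives outside the variable coefficients shows that, below the boundary rows, the operator is a diagonal matrix plus a bounded one. The triangle inequality then gives a single estimate, valid for all sufficiently large truncations. It yields solvability of the linear system, a bound on its preconditioned condition number, and convergence at the rate of the truncated Chebyshev series. No theory of compact operators is used.

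## 1. Introduction

The ultraspherical spectral method of Olver and Townsend [7] computes the Chebyshev coefficients of the solution to a differential equation by truncating an infinite linear system. Their main theorem [7, Theorem 4.5] states that, for a well-posed problem and a large truncation, the error is at most a constant times the error of truncating the exact solution. The existing proof passes through a preconditioned operator that is a compact perturbation of the identity. Here we obtain the theorem from one direct inequality.

As in [7, section 4], we study the problem on $[-1,1]$

$$
Lu:=u^{(N)}+a^{N-1}(x)u^{(N-1)}+\cdots+a^0(x)u=f \qquad\text{and}\qquad \mathcal Bu=\mathbf c, \tag{1.1}
$$

where $\mathcal B$ consists of $N$ linear boundary conditions and $\mathbf c\in\mathbb C^N$. The coefficients $a^k$ are always continuous. The precise assumptions of smoothness, boundedness and invertibility are listed in section 3.

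The idea can be seen in the opening example of [7], which is $u'+4xu=0$ with $u(-1)=c$. Counting from zero, row $j\ge3$ of the infinite system sends a vector $\mathbf v$ to

$$
v_{j-2}+j\,v_j-v_{j+2}.
$$

Suppose that $\mathbf v$ has length $n\ge 3$, and discard the rows $j\ge n$. We lose only the two numbers $v_{n-2}$ and $v_{n-1}$, and neither carries the large factor $j$. The loss is $O(1/n)$ relative to a norm that weights $v_j$ by $j+1$. A lower bound for the infinite operator in that norm therefore survives truncation.

The general proof has three ingredients:

1. Writing the lower order terms in the form $(bu)^{(k)}$. Conversion between bases then cancels the growth caused by differentiation, and only Chebyshev series have to be multiplied.
2. Estimating only the rows that truncation discards. The boundary rows are never among them, so they need no analysis.
3. Stating the resulting inequality for infinite vectors. For a vector of length $n$ it is stability, and for the error it is convergence.

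After a review of earlier arguments, we recall the method in section 2. Section 3 contains the whole proof, under an explicit smoothness condition. In section 4 we check that the proof also works under the condition used implicitly in [7], so that no generality is lost. We close with two open directions.

### 1.1. Existing techniques

Each ingredient has antecedents. Our contribution is to combine them into a direct proof.

#### 1.1.1. Compact perturbations of the identity

The proof in [7] first multiplies the operator by a diagonal preconditioner. It shows that the result is $I+\mathcal K$ with $\mathcal K$ compact, treating the boundary rows and the lower order terms separately. Stability follows from norm convergence of the truncations of $\mathcal K$ and continuity of inversion. Convergence then needs an identity for the error and a return to the original variables.

That proof takes the boundedness of the ultraspherical multiplication operators for granted. Trogdon [9, section 4] proves such bounds in orthonormal bases and revisits the argument. We follow his Proposition 4.1 in summing the Chebyshev series of a coefficient term by term. Duong and Hosters [5, Proposition 2] prove uniform conditioning for an orthonormal variant, also through norm convergence to a limit operator.

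The convergence proof in section 3 needs no preconditioner, no perturbation theorem for inverses and no bounds for ultraspherical multiplication.

#### 1.1.2. Integral reformulation

Placing derivatives to the left of the coefficients is the first step of Paszkowski's algorithm for deriving recurrences for Chebyshev coefficients; see Benoit and Salvy [2, section 4.1]. Du [4] relates the ultraspherical method to an integral equation that involves only Chebyshev multiplication. Bréhard, Brisebarre and Joldeş [3] estimate truncations of integral operators in the Chebyshev basis in order to validate computed solutions. We use Paszkowski's form only to bound a matrix, and the numerical method is unchanged.

#### 1.1.3. A priori estimates

Absorbing a small lower order term, and then deducing existence from uniqueness in finite dimensions, is the pattern of Schatz's argument for indefinite Galerkin problems [8]. Our inequality is also a counterpart of the standard error estimate for projection methods for equations of the second kind [1, section 3.1]. In that theory the small term comes from compactness. In section 3 it is read off from the weights in the norm.

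## 2. Ultraspherical polynomials and the linear system

Let $C^{(k)}_j$, for $k\ge1$, be the ultraspherical polynomials, and write $C_j^{(0)}=T_j$ for the Chebyshev polynomials. The $k$th family is orthogonal with respect to $(1-x^2)^{k-1/2}$. For a continuous function $g$, let $[g]_k$ be its vector of coefficients in that family. Indices start at zero, and polynomials of negative degree are zero.

### 2.1. Differentiation, conversion and multiplication operators

We use two classical relations [6, section 18.9]:

$$
\frac{\mathrm d^kT_j}{\mathrm dx^k}=\gamma_k\,j\,C^{(k)}_{j-k}\quad(k\ge1),
\qquad
C^{(k)}_j=\sigma_{k,j}\left(C^{(k+1)}_j-C^{(k+1)}_{j-2}\right)\quad(k\ge0).
$$

Here $\gamma_k=2^{k-1}(k-1)!$ and $\sigma_{k,j}=k/(j+k)$ for $k\ge1$, while $\sigma_{0,0}=1$ and $\sigma_{0,j}=1/2$ for $j\ge1$. Put $\mathcal D_0=I$, and define

$$
(\mathcal D_k\mathbf v)_j=\gamma_k(j+k)v_{j+k}\quad(k\ge1),
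\qquad
(\mathcal S_k\mathbf v)_j=\sigma_{k,j}v_j-\sigma_{k,j+2}v_{j+2}\quad(k\ge0).
$$

For polynomials $g$, the two relations say that

$$
[g^{(k)}]_k=\mathcal D_k[g]_0\qquad\text{and}\qquad [g]_{k+1}=\mathcal S_k[g]_k. \tag{2.1}
$$

Each row involves at most two coefficients. Hence polynomial approximation extends the first identity to $g$ with $k$ continuous derivatives, and the second to continuous $g$.

The multiplication operator $\mathcal M_k[a]$ is the matrix whose $j$th column is $[aC_j^{(k)}]_k$.

### 2.2. Truncation of the system

The method represents $L$ by the matrix $\mathcal L$ whose $j$th column is $[LT_j]_N$. By (2.1),

$$
\mathcal L=\mathcal D_N+\sum_{k=0}^{N-1}\mathcal S_{N-1}\cdots\mathcal S_k\,\mathcal M_k[a^k]\,\mathcal D_k, \tag{2.2}
$$

which is the formula in [7]. Let $\mathcal B$ act on Chebyshev coefficients, and let $\mathbf f$ be the Chebyshev coefficients of $f$. Then (1.1) is represented by $\mathcal A\mathbf u=\mathbf g$, where

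$$
\mathcal A=\begin{pmatrix}\mathcal B\\ \mathcal L\end{pmatrix}
\qquad\text{and}\qquad
\mathbf g=\begin{pmatrix}\mathbf c\\ \mathcal S_{N-1}\cdots\mathcal S_0\mathbf f\end{pmatrix}.
$$

We regard $\mathbb C^n$ as the sequences that vanish from index $n$ onwards. Let $\mathcal P_n$ be the coordinate projection onto $\mathbb C^n$, and let $\mathcal Q_n=I-\mathcal P_n$. The computed solution $\mathbf u_n\in\mathbb C^n$ is defined by

$$
A_n\mathbf u_n=\mathcal P_n\mathbf g,\qquad A_n=\mathcal P_n\mathcal A|_{\mathbb C^n}. \tag{2.3}
$$

## 3. Stability and convergence

We work in the spaces of [7].

**Definition 3.1.** For real $s$, let $\ell^2_s$ consist of the sequences for which

$$
\|\mathbf v\|_s=\Big(\sum_{j=0}^\infty (j+1)^{2s}|v_j|^2\Big)^{1/2}
$$

is finite. We also write $\|\cdot\|_s$ for the operator norm on this space.

Suppose a matrix $W$ has at most one nonzero entry in each row and column, and that these entries have modulus at most one and lie within $m$ places of the diagonal. Since $|i-j|\le m$ implies $i+1\le(m+1)(j+1)$, we have

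$$
\|W\|_s\le(m+1)^{|s|}. \tag{3.1}
$$

Summing over diagonals, a banded matrix with bounded entries is bounded on every $\ell^2_s$. This applies to each $\mathcal S_k$. After rescaling the rows, it also shows that $\mathcal D_k:\ell^2_{s+1}\to\ell^2_s$ is bounded, and that $\mathcal S_k:\ell^2_s\to\ell^2_{s+1}$ is bounded for $k\ge1$.

Fix real numbers $D$ and $\lambda\ge D-1$. The assumptions in this section are the following.

- **(A1)** Each $a^k$ has $r+k$ continuous derivatives on $[-1,1]$, for some integer $r>|\lambda+1|+1$.
- **(A2)** The operator $\mathcal B:\ell^2_D\to\mathbb C^N$ is bounded.
- **(A3)** The operator $\mathcal A:\ell^2_{\lambda+1}\to\ell^2_\lambda$ is invertible. We denote the norm of its inverse by $\alpha$.

Assumptions (A2) and (A3) are those of [7], and (A1) is an explicit version of the smoothness assumed there.

### 3.1. A diagonal operator plus a bounded operator

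The $N$ boundary rows push the entries of $\mathcal D_N$ onto the main diagonal of $\mathcal A$. Thus, with $\gamma=\gamma_N$,

$$
(\mathcal A\mathbf v)_j=\gamma\,j\,v_j+(\mathcal E\mathbf v)_j\quad\text{for } j\ge N,
\qquad
\mathcal E=\begin{pmatrix}0\\ \mathcal L-\mathcal D_N\end{pmatrix}, \tag{3.2}
$$

where the zero block has $N$ rows. The next lemma shows that $\mathcal E$, unlike the diagonal, loses no decay.

**Lemma 3.2.** *Under (A1), $\beta:=\|\mathcal E\|_{\lambda+1}$ is finite.*

*Proof.* Put $s=\lambda+1$. Repeated use of $aw'=(aw)'-a'w$ gives

$$
Lv-v^{(N)}=\sum_{k=0}^{N-1}(b^kv)^{(k)},
$$

where $b^k$ is a linear combination of the functions $(a^i)^{(i-k)}$, $k\le i<N$. In particular, $b^k$ has $r+k$ continuous derivatives. Taking $v=T_j$ and applying (2.1), we obtain

$$
\mathcal L-\mathcal D_N=\sum_{k=0}^{N-1}\left(\mathcal S_{N-1}\cdots\mathcal S_k\mathcal D_k\right)\mathcal M_0[b^k].
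$$

For $k\ge1$ we have $(\mathcal S_k\mathcal D_k\mathbf v)_j=k\gamma_k(v_{j+k}-v_{j+k+2})$. Every matrix in parentheses is therefore banded with bounded entries, and so is bounded on $\ell^2_s$. The same is true of the shift by $N$ rows in (3.2).

It remains to bound $\mathcal M_0[b]$ for $b=b^k$. By the identity $2T_mT_j=T_{j+m}+T_{|j-m|}$, the matrix $2\mathcal M_0[T_m]$ is a sum of three matrices to which (3.1) applies. They move index $j$ to $j+m$, to $j-m$ (for $j\ge m$) and to $m-j$ (for $j<m$). The Chebyshev coefficients $b_m$ are the cosine coefficients of $b(\cos\theta)$, so $r$ integrations by parts give $b_m=O(m^{-r})$. Hence

$$
\|\mathcal M_0[b]\|_s\le\frac32\sum_{m=0}^\infty(m+1)^{|s|}|b_m|<\infty. \qquad\square
$$

With (A2), this confirms that $\mathcal A:\ell^2_{\lambda+1}\to\ell^2_\lambda$ is bounded. We denote its norm by $\|\mathcal A\|$.

### 3.2. Stability

Let $\epsilon_n$ be the norm of $\mathcal Q_n\mathcal E:\ell^2_{\lambda+1}\to\ell^2_\lambda$. By Definition 3.1, $\|\mathcal Q_n\mathbf w\|_\lambda\le\|\mathbf w\|_{\lambda+1}/(n+1)$, and so $\epsilon_n\le\beta/(n+1)$. The condition

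$$
n\ge N\qquad\text{and}\qquad \alpha\epsilon_n\le\tfrac12 \tag{3.3}
$$

therefore holds for every $n\ge\max(N,2\alpha\beta)$.

**Lemma 3.3.** *Assume (A1)–(A3) and (3.3). Then every $\mathbf v\in\ell^2_{\lambda+1}$ satisfies*

$$
\|\mathbf v\|_{\lambda+1}\le2\alpha\Big(\|\mathcal P_n\mathcal A\mathbf v\|_\lambda+\gamma\|\mathcal Q_n\mathbf v\|_{\lambda+1}\Big). \tag{3.4}
$$

*In particular, $A_n$ is invertible.*

*Proof.* Split $\mathcal A\mathbf v$ into its first $n$ rows and the rest, and use (3.2) for the rest:

$$
\|\mathbf v\|_{\lambda+1}\le\alpha\|\mathcal A\mathbf v\|_\lambda
\le\alpha\|\mathcal P_n\mathcal A\mathbf v\|_\lambda+\alpha\gamma\|\mathcal Q_n\mathbf v\|_{\lambda+1}+\alpha\epsilon_n\|\mathbf v\|_{\lambda+1}.
$$

The last term is at most half of the left-hand side, which proves (3.4). For $\mathbf v\in\mathbb C^n$, (3.4) reads $\|\mathbf v\|_{\lambda+1}\le2\alpha\|A_n\mathbf v\|_\lambda$. The square matrix $A_n$ is thus injective, and hence invertible. $\square$

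The conditioning result [7, Lemma 4.4] is a rescaling of this bound. It concerns the leading $n\times n$ block $R_n$ of

$$
\mathcal R=\frac1\gamma\operatorname{diag}\Big(\underbrace{1,\ldots,1}_{N},\frac1N,\frac1{N+1},\ldots\Big).
$$

**Corollary 3.4.** *Assume (A1)–(A3) and (3.3). Then*

$$
\|A_nR_n\|_\lambda\le\frac{N+1}{\gamma}\|\mathcal A\|
\qquad\text{and}\qquad
\|(A_nR_n)^{-1}\|_\lambda\le2\alpha\gamma.
$$

*Proof.* Comparing entries gives $\|\mathbf w\|_\lambda\le\gamma\|R_n\mathbf w\|_{\lambda+1}\le(N+1)\|\mathbf w\|_\lambda$ for $\mathbf w\in\mathbb C^n$. The upper bound proves the first claim. The lower bound and (3.4), with $\mathbf v=R_n\mathbf w$, prove the second. $\square$

For Dirichlet conditions we may take $D=1$ and $\lambda=0$, and the corollary then bounds the $2$-norm condition number.

### 3.3. Convergence

We now apply the same inequality to the error. This gives [7, Theorem 4.5], with an explicit constant.

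**Theorem 3.5.** *Assume (A1)–(A3), and let $\mathbf f\in\ell^2_{\lambda-N+1}$. Then $\mathcal A\mathbf u=\mathbf g$ has a unique solution $\mathbf u\in\ell^2_{\lambda+1}$. For every $n$ satisfying (3.3), and hence for all sufficiently large $n$, the system (2.3) has a unique solution $\mathbf u_n$, and*

$$
\|\mathbf u-\mathbf u_n\|_{\lambda+1}\le2\alpha\gamma\,\|\mathbf u-\mathcal P_n\mathbf u\|_{\lambda+1}.
$$

*The right-hand side tends to zero as $n\to\infty$.*

*Proof.* The operator $\mathcal S_0$ preserves $\ell^2_{\lambda-N+1}$, and each of $\mathcal S_1,\ldots,\mathcal S_{N-1}$ raises the index of the space by one. Thus $\mathbf g\in\ell^2_\lambda$, so $\mathbf u$ exists and is unique by (A3). Lemma 3.3 does the same for $\mathbf u_n$.

The error $\mathbf v=\mathbf u-\mathbf u_n$ satisfies

$$
\mathcal P_n\mathcal A\mathbf v=\mathcal P_n\mathbf g-A_n\mathbf u_n=0
\qquad\text{and}\qquad
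\mathcal Q_n\mathbf v=\mathbf u-\mathcal P_n\mathbf u,
$$

so (3.4) is the stated bound. Finally, $\|\mathbf u-\mathcal P_n\mathbf u\|_{\lambda+1}^2$ is the tail of a convergent series. $\square$

**Remark.** The restriction to large $n$ is also implicit in [7], and it cannot be dropped. The problem $u'-u=f$, $u(-1)=c$ is uniquely solvable, but $A_2$ has rows $(1,-1)$ and $(-1,1)$.

## 4. Less regular coefficients

No specific amount of smoothness is prescribed in [7, section 4]. The property of the coefficients that is used there is the following.

- **(A1′)** The operator $\mathcal M_k[a^k]$ is bounded on $\ell^2_\lambda$ for $k=0,\ldots,N-1$.

This can hold for coefficients that do not satisfy (A1), so we record that they are covered too.

**Proposition 4.1.** *Lemma 3.3, Corollary 3.4 and Theorem 3.5 remain true with (A1′) in place of (A1).*

*Proof.* We used (A1) only to know that $\mathcal E:\ell^2_{\lambda+1}\to\ell^2_\lambda$ is bounded and that $\epsilon_n\to0$.

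Let $N\ge2$. In (2.2), each $\mathcal M_k[a^k]\mathcal D_k$ maps $\ell^2_{\lambda+1}$ boundedly to $\ell^2_\lambda$. The conversions preserve $\ell^2_\lambda$, and the last one, $\mathcal S_{N-1}$, maps it boundedly to $\ell^2_{\lambda+1}$. Hence $\beta$ is finite and $\epsilon_n\le\beta/(n+1)$, as before.

Let $N=1$. Then $\mathcal E$ is a shift of $\mathcal S_0\mathcal M_0[a^0]$, so it is bounded on $\ell^2_\lambda$. Splitting its argument at index $m$ gives

$$
\epsilon_n\le\|\mathcal Q_n\mathcal E\mathcal P_m\|_\lambda+\frac{\|\mathcal E\|_\lambda}{m+1}.
$$

For fixed $m$, the first term involves only the tails of $m$ columns, each in $\ell^2_\lambda$, so it tends to zero as $n\to\infty$. Since $m$ is arbitrary, $\epsilon_n\to0$. $\square$

## 5. Future work

The proof uses only that the operator is invertible and that its discarded rows are diagonal up to a small remainder. Like [7], we have divided the equation by its leading coefficient before discretizing. If a variable leading coefficient is kept, the dominant part is no longer diagonal, and it would be useful to find an equally short substitute for (3.4).

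For singularly perturbed equations, division by the small parameter makes $\beta$ large, and we expect the threshold $2\alpha\beta$ to be pessimistic. Weights adapted to the parameter might bring it closer to the number of coefficients that the solution requires.
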